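# Regression on M/EEG covariances without a reference point: sharp lower bounds for fixed feature maps and invariant kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian regression on M/EEG covariance matrices computes its features relative to a reference matrix estimated from the data. Sabbagh et al. showed that this makes log source powers linear in the features, whatever the mixing matrix. We ask whether a representation chosen before seeing the data can do the same. We work in the worst case over their generative model, with rank $R\to\infty$ and a fixed parameter $L>1$ that bounds the conditioning of the mixing and the range of the powers.

The answer is governed by approximation of the link function with Laurent polynomials. With $N=R^\gamma$ subjects and $k<\gamma<k+1$, the best error of regularized regression over all continuous orthogonally invariant kernels converges to the uniform distance from the link to the span of $p^{-2k},\dots,p^{2k}$. The same thresholds govern the normalized squared weight norm for arbitrary bounded feature maps. For the logarithmic and square-root links, exact prediction from a fixed map requires this quantity to be $e^{\Theta(R)}$. One unlabeled reference subject reduces it to $\Theta(R)$. The lower bounds also apply to affine-invariant kernels, so invariance alone cannot replace the reference.

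## 1 Introduction

Magnetoencephalography and electroencephalography (M/EEG) record linear mixtures of brain sources. Many outcomes are modeled as functions of the source powers, while the data consist of one sensor covariance matrix per subject. Sabbagh et al. [1] gave three cases in which a linear model predicts such an outcome without estimating the mixing. The covariance entries suffice for the identity link. The tangent space of the geometric distance suffices for the logarithm. The Wasserstein tangent space suffices for the square root if the mixing is orthogonal. Later work has interpreted the tangent-space weights [2] and adapted the method across recording sites [3].

Only the first of these vectorizations is a fixed function of the covariance. The other two depend on the mean of the dataset. A fixed representation would be convenient, since it could be computed once and shared between cohorts. Candidates include log-Euclidean features and their Gaussian kernels [4], the affine-invariant Stein kernel [5], and frozen networks. The results of [1] leave open whether some such representation works as well as the tangent space.

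Related limitations are known for vector data. Inner-product kernels on the sphere in $\mathbb R^d$ learn polynomials of degree $k$ from about $d^k$ samples [6]. Related barriers hold for anisotropic inputs [7, 8, 9], and random features can need exponentially large width or weights [10]. These results do not cover the M/EEG model. Its inputs lie on a thin set determined by the unknown mixing, and an orthogonally invariant kernel on matrices need not be a function of their norms and inner product. The thresholds also turn out to differ: each factor of $R$ buys two degrees, in both $p$ and $1/p$.

In this work, we determine these thresholds in the worst case over boundedly conditioned models of large rank. We prove matching upper and lower bounds on the weight norm for arbitrary bounded feature maps, and on the number of subjects for regularized regression with continuous orthogonally invariant kernels. We also show that the tangent space has weight norm of optimal order among vectorizations that accept any matrix of the model as their reference.

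The proofs combine a new family of covariances with several known ideas. Turning a dual witness for polynomial approximation into a norm bound follows [11, 12]. Showing that the high-degree part of a kernel acts as a ridge penalty follows [6]. Bounding an averaging operator through the dimension of a representation is the Sarnak–Xue argument, developed degree by degree on $SO(d)$ in [13].

**Notations.** There are $P$ sensors, $Q$ sources and $N$ subjects. Covariances have rank $R\le P$. Negative powers and logarithms of a covariance are taken on its image. We write $\oplus$ for a block-diagonal sum and $\mathbf e_i$ for the coordinate vectors. Matrices used as features carry the Frobenius norm. Otherwise $\|\cdot\|$ denotes the Hilbert or operator norm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $f$, $L$ and $k$, but not on $P,Q,R,N$. The constant $c_0>0$ is absolute and sufficiently small.

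**Background and M/EEG generative model.** Fix $L>1$ and a continuous link $f$ on $[1/L,L]$. We use the model of [1] with explicit bounds:
$$
\mathbf C=\mathbf A\big(\operatorname{diag}(p_1,\dots,p_Q)\oplus\mathbf E^{\rm n}\big)\mathbf A^\top,\qquad y=\sum_{j=1}^Q\alpha_jf(p_j).\tag{1}
$$
A *model* consists of a matrix $\mathbf A\in\mathbb R^{P\times R}$ with singular values in $[L^{-1/2},L^{1/2}]$, a number $1\le Q<R$, and coefficients with $\sum_j|\alpha_j|\le1$. Its covariances are all matrices (1) with $p_j\in[1/L,L]$ and with the eigenvalues of the noise block $\mathbf E^{\rm n}$ in $[L^{-3},L^3]$.

A *population* is a model together with a distribution on its covariances. Subjects are drawn independently from it. All covariances lie in the compact set $\mathcal X$ of symmetric rank-$R$ matrices whose nonzero eigenvalues belong to $[L^{-4},L^4]$.

## 2 Theoretical background to compare vectorizations

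### 2.1 Fixed feature maps and kernels

A *fixed feature map* is a bounded Borel map $\Phi$ from $\mathcal X$ to a separable Hilbert space. It may depend on $f,L,P,R$, but not on the model. The *cost* of a predictor $b+\langle\beta,\Phi(\mathbf C)\rangle$ is
$$
\|\beta\|^2\sup_{\mathbf C\in\mathcal X}\|\Phi(\mathbf C)\|^2 .
$$
This is the scale-free quantity in norm-based generalization bounds. Let $B(\varepsilon)$ be the infimum of all $B$ for which a single fixed map gives every model a predictor of cost at most $B$ and uniform error at most $\varepsilon$ on that model.

An *invariant kernel* is a continuous kernel $\kappa(\mathbf C,\mathbf C')=\langle\Phi(\mathbf C),\Phi(\mathbf C')\rangle$ on $\mathcal X$ such that
$$
\kappa(\mathbf W\mathbf C\mathbf W^\top,\mathbf W\mathbf C'\mathbf W^\top)=\kappa(\mathbf C,\mathbf C')\quad\text{for all orthogonal }\mathbf W .
$$
Given training labels $\mathbf y$ and the Gram matrix $\mathbf K$, we call a predictor *regularized* if
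$$
\lambda_{\min}(\mathbf K)\,\|\beta\|^2\le\|\mathbf y\|^2.\tag{2}
$$
The intercept is unrestricted. Condition (2) is automatic when $\mathbf K$ is singular. Otherwise it holds whenever $\beta$ is no longer than the minimum-norm interpolant, whose squared norm is $\mathbf y^\top\mathbf K^{-1}\mathbf y$. Comparing objective values with that interpolant shows that ridge regression and support vector regression are regularized, for every positive penalty.

### 2.2 Laurent polynomials of the source powers

For source $j$, put $p=p_j$, $\mathbf a=\mathbf A\mathbf e_j$ and $\mathbf w=\mathbf A(\mathbf A^\top\mathbf A)^{-1}\mathbf e_j$. Then $\mathbf C\mathbf w=p\mathbf a$ and $\mathbf w^\top\mathbf a=1$. Hence
$$
p=\mathbf w^\top\mathbf C\mathbf w,\qquad
p^2=\frac{\mathbf w^\top\mathbf C^2\mathbf w}{\|\mathbf a\|^2},\qquad
p^{-1}=\mathbf a^\top\mathbf C^{-1}\mathbf a,\qquad
p^{-2}=\frac{\mathbf a^\top\mathbf C^{-2}\mathbf a}{\|\mathbf w\|^2}.\tag{3}
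$$
Products of at most $k$ such expressions are linear in the features of the invariant kernel
$$
\kappa_k(\mathbf C,\mathbf C')=\Big(1+\frac1R\sum_{i\in\{\pm1,\pm2\}}\operatorname{Tr}(\mathbf C^i\mathbf C'^{\,i})\Big)^k.\tag{4}
$$
This leads us to define, for integers $k\ge0$,
$$
\mathcal L_k=\operatorname{span}\{p^{-2k},\dots,p^{2k}\},\qquad
\rho_k=\min_{\ell\in\mathcal L_k}\ \max_{1/L\le p\le L}|f(p)-\ell(p)| .
$$

## 3 Regression with and without a reference point

### 3.1 One reference matrix

We first quantify the benchmark. For $f=\log$, the linearity below is the mechanism of Proposition 2 in [1].

**Proposition 1 (One reference).** *Let $f=\log$ or $f=\sqrt{\cdot}$.*

*(a) For any covariance $\overline{\mathbf C}$ of the model, the features $\big(1,f(\overline{\mathbf C}^{-1/2}\mathbf C\,\overline{\mathbf C}^{-1/2})\big)$ give exact prediction at cost $O(R)$. If $\overline{\mathbf C}$ is independent of the training and test subjects, ridge regression with a suitable penalty has expected squared error $O(R/N)$.*

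*(b) Let $R\ge1/c_0$. Consider any rule that assigns a feature map to each reference $\overline{\mathbf C}$. Suppose it allows uniform error $\varepsilon<\rho_0$ at cost $B$, for every model and every reference in that model. Then $B\ge(\rho_0-\varepsilon)^2R/100$.*

The proof is in Appendix 6.5. In (a), a single unlabeled subject can serve as the reference.

### 3.2 No reference matrix

**Proposition 2 (Fixed feature maps).** *If $k+1\le c_0R$ and $0\le\varepsilon<\rho_k$, then*
$$
B(\varepsilon)\ \ge\ (\rho_k-\varepsilon)^2\Big(\frac{R}{100(k+1)}\Big)^{k+1}.
$$
*Conversely, $B(\rho_k)=O(R^k)$. Thus, for fixed $k\ge1$ and $\rho_k\le\varepsilon<\rho_{k-1}$, we have $B(\varepsilon)=\Theta(R^k)$ as $R\to\infty$.*

The proof is in Appendix 6.3. It requires no invariance, continuity or finite dimension of the feature map.

Large weights do not by themselves imply that many subjects are needed. For invariant kernels, we prove this directly, in terms of the population mean absolute error (MAE).

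**Proposition 3 (Invariant kernels).** *Let $k+1\le c_0\sqrt R$ and put $\eta=N\,(100(k+1)/R)^{k+1}$.*

*(a) There is a population with $Q=1$ that has the following property. For each invariant kernel, with probability at least $1-16\eta^2$ over the training set, every regularized predictor satisfies*
$$
\mathrm{MAE}\ \ge\ \rho_k-2\|f\|_\infty\sqrt\eta .
$$

*(b) If $N\ge R^k$, ridge regression with kernel $\kappa_k$ and penalty $\sqrt{N/R^k}$ has expected squared error at most $\rho_k^2+O(\sqrt{R^k/N})$ on every population.*

The proof is in Appendix 6.4. Take $N=\lfloor R^\gamma\rfloor$ with $k<\gamma<k+1$, and let $R\to\infty$. The two parts give
$$
\inf_{\substack{\text{invariant kernels,}\\ \text{regularized estimators}}}\ \ \sup_{\text{populations}}\ \mathbb E[\mathrm{MAE}]\ \longrightarrow\ \rho_k .\tag{5}
$$
The explicit kernel (4) therefore attains the optimal limit. Part (a) holds simultaneously for all penalties, so it covers a penalty chosen by cross-validation.

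Both lower bounds use covariances that all have the same spectrum. The source power affects only the position of three large eigenspaces relative to the unknown vectors $\mathbf a$ and $\mathbf w$. After averaging over the noise, low-degree features see only Laurent polynomials of $p$, and high-degree features are strongly attenuated.

## 4 Application to the logarithmic and square-root links

**Proposition 4 (Exact prediction).** *Let $f=\log$ or $f=\sqrt{\cdot}$, and fix $L>1$. Then*
$$
\lim_{k\to\infty}\rho_k^{1/k}=q:=\Big(\frac{\sqrt L-1}{\sqrt L+1}\Big)^4,
\qquad\text{and}\qquad B(0)=e^{\Theta(R)}\ \text{ as }R\to\infty .
$$

The proof is in Appendix 6.6. We draw three consequences for these two links.

**Polynomially many subjects are not enough.** Every $\rho_k$ is positive. By Proposition 3, if $N$ is polynomial in $R$, the worst-case error of regularized regression with an invariant kernel stays bounded away from zero. The exponent of $R$ needed for accuracy $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log(1/q)$ as $\varepsilon\to0$. With one reference, the error tends to zero as soon as $N/R\to\infty$.

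**Orthogonal mixing is exceptional.** If $\mathbf A$ has orthonormal columns, then $\mathbf a=\mathbf w$ and $f(p)=\mathbf w^\top f(\mathbf C)\mathbf w$. The fixed map $f(\mathbf C)$ is then exact at cost $O(R)$. Allowing any fixed condition number $L>1$ raises the cost of every exact fixed map to $e^{\Omega(R)}$.

**Selecting or enlarging the features.** Suppose that each model may use its best map from a list of $J$ fixed maps, with exact prediction at cost $B$. Concatenating the normalized maps gives $JB\ge B(0)$. At polynomial cost, the choice of map must therefore carry $\Omega(R)$ bits.

Similarly, suppose that $M$ fixed features, including the constant, give exact predictors bounded by $F$ on all of $\mathcal X$. John's theorem gives a Euclidean norm on their span that lies between the supremum norm and $\sqrt M$ times that norm. The cost is then at most $MF^2$, so $MF^2\ge e^{\Omega(R)}$.

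## 5 Discussion

We have determined how closely a fixed representation can reproduce the consistency results of [1], at a given polynomial weight norm or, for regularized invariant kernels, a given polynomial number of subjects. For the logarithmic link, the reference point yields an exponential saving in the cost of exact prediction. Affine invariance of a kernel does not provide this saving.

The results have limits. They are worst-case and asymptotic, and the constants give no numerical bound at the ranks near 70 used in [1]. We report no experiments. The bound on the number of subjects requires an invariant kernel, and the bound on the number of features requires bounded predictors. Removing either restriction remains open. Finally, Propositions 2–4 do not constrain representations fitted to the cohort, such as learned spatial filters or the Wasserstein tangent space at the sample mean.

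## References

[1] D. Sabbagh, P. Ablin, G. Varoquaux, A. Gramfort, D. A. Engemann. Manifold-regression to predict from MEG/EEG brain signals without source modeling. NeurIPS, 2019.

[2] R. J. Kobler et al. On the interpretation of linear Riemannian tangent space model parameters in M/EEG. arXiv:2107.14398.

[3] A. Mellot, A. Collas, S. Chevallier, A. Gramfort, D. A. Engemann. Geodesic optimization for predictive shift adaptation on EEG data. arXiv:2407.03878.

[4] S. Jayasumana, R. Hartley, M. Salzmann, H. Li, M. Harandi. Kernel methods on the Riemannian manifold of symmetric positive definite matrices. CVPR, 2013.

[5] S. Sra. A new metric on the manifold of kernel matrices with application to matrix geometric means. NeurIPS, 2012.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. When do neural networks outperform kernel methods? arXiv:2006.13409.

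[8] K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.

[9] C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

[10] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[11] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. Random Structures & Algorithms, 2009.

[12] A. A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[13] D. Ellis, G. Kindler, N. Lifshitz, D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456.

[14] W. Fulton, J. Harris. *Representation Theory: A First Course*. Springer, 1991.

[15] J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer, 1972.

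[16] M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

[17] R. A. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[18] T. Zhang. Leave-one-out bounds for kernel methods. Neural Computation, 2003.

## 6 Appendix

### 6.1 Covariances that hide the source power

Put $m=\lfloor R/3\rfloor$ and $d=3m$. In the lower bounds, the smallness of $c_0$ ensures that $d$ exceeds any absolute constant we need, and that $d\ge0.98R$. We work in $\mathbb R^d=\mathbb R^3\otimes\mathbb R^m$. A $d\times d$ covariance $\mathbf C$ stands for $\mathbf C\oplus\mathbf I_{R-d}\oplus\mathbf 0_{P-R}$, and mixing matrices are padded accordingly.

Let $\mathcal G=SO(d)$. Let $\mathcal H$ be its subgroup of block-diagonal matrices with three $m\times m$ blocks. Let $\mathcal K\simeq SO(d-2)$ be the subgroup fixing $\mathbf U=[\mathbf e_1,\mathbf e_2]$. Call $g\in\mathcal G$ *aligned* if
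$$
g^\top\mathbf U=\mathbf X\otimes(1,0,\dots,0)^\top\quad\text{for some }\mathbf X\in\mathbb R^{3\times2}.
$$
Every $\mathbf X$ with orthonormal columns arises in this way.

Set $(\theta_1,\theta_2,\theta_3)=(L^{-2},1,L^2)$ and $\mathbf D=\operatorname{diag}(\theta_1,\theta_2,\theta_3)\otimes\mathbf I_m$. Define $\varphi\in(0,\pi/2)$ by $\cos\varphi=2L/(1+L^2)$. For $\{j,i,l\}=\{1,2,3\}$, let
$$
\mu_j(p)=\frac{p^2-(\theta_i+\theta_l)\,p\cos\varphi+\theta_i\theta_l}{(\theta_j-\theta_i)(\theta_j-\theta_l)} .
$$
Lagrange interpolation gives
$$
\sum_j\mu_j=1,\qquad\sum_j\theta_j\mu_j=p\cos\varphi,\qquad\sum_j\theta_j^2\mu_j=p^2.\tag{6}
$$
These weights are nonnegative on $[1/L,L]$. Indeed, $\mu_1$ and $\mu_3$ have numerators $(p-L)^2$ and $(p-1/L)^2$ and positive denominators. For $\mu_2$, the denominator is negative and the numerator is nonpositive, because
$$
p+1/p\le L+1/L\le(L^2+L^{-2})\cos\varphi .
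$$

Let $\mathbf X_p$ have rows
$$
\sqrt{\mu_j(p)}\ \Big(1,\ \frac{\theta_j/p-\cos\varphi}{\sin\varphi}\Big),\qquad j=1,2,3.\tag{7}
$$
By (6), its columns are orthonormal. Choose a corresponding aligned $g_p$ and put $\mathbf C_p=g_p\mathbf Dg_p^\top$. By (7), for every $u\in\mathcal K$,
$$
u\mathbf C_pu^\top\mathbf e_1=p\,(\cos\varphi\,\mathbf e_1+\sin\varphi\,\mathbf e_2).
$$
Now define
$$
\mathbf A_0=\frac1{\sqrt{\cos\varphi}}\begin{pmatrix}\cos\varphi&0\\ \sin\varphi&1\end{pmatrix}\oplus\mathbf I_{d-2}.
$$
The squared singular values of the first block are $(1\pm\sin\varphi)/\cos\varphi=L^{\pm1}$. The symmetric matrix $\mathbf E=\mathbf A_0^{-1}u\mathbf C_pu^\top\mathbf A_0^{-\top}$ therefore has eigenvalues in $[L^{-3},L^3]$. Since $\mathbf A_0^{-\top}\mathbf e_1=\mathbf e_1/\sqrt{\cos\varphi}$, it also satisfies $\mathbf E\mathbf e_1=p\mathbf e_1$.

Consequently, for all $x\in\mathcal G$ and $u\in\mathcal K$, the matrix $xu\mathbf C_pu^\top x^\top$ belongs to the model with mixing $x\mathbf A_0$, $Q=1$ and $\alpha_1=1$. Its label is $f(p)$.

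### 6.2 Averaging over the noise

Representations are complex, unitary and strongly continuous. For a closed subgroup $\mathcal S$, we write $\Pi_{\mathcal S}$ for the projection on its fixed vectors, which is the Haar average over $\mathcal S$.

An irreducible representation of $SO(d)$ has a highest weight $\nu\in\mathbb Z^r$, where $r=\lfloor d/2\rfloor$. We call $\sum_i|\nu_i|$ its *degree*. Its Casimir eigenvalue is $\omega=\sum_i\nu_i(\nu_i+d-2i)$. In degree $n$, we thus have $\omega\le n(n+d-2)$. If $n<r$, the representation is realized in the traceless tensors of order $n$ on $\mathbb C^d$ [14, §19.5]. We regard tensors as multilinear forms.

**Lemma 1.** *For large $d$ and $1\le n\le d/8$, an irreducible representation of degree at least $n$ has dimension at least $((d-1)/n)^n$ and satisfies $\omega\ge n(d-n)$.*

*Proof.* We use two standard facts [15, §§13.4, 21.3]. A dominant integral $\nu'$ is a weight of the representation if $\nu-\nu'$ is a nonnegative integer combination of simple roots. In that case, the Casimir expression at $\nu'$ is at most its value at $\nu$.

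Conjugating by a reflection, assume $\nu_r\ge0$. Choose $j\in\{n,n+1\}$ with the parity of the degree, so that $j$ does not exceed the degree. Take $\nu'=(1,\dots,1,0,\dots,0)$ with $j$ ones. The partial sums $S_i$ of $\nu-\nu'$ are nonnegative integers. For odd $d$, they are the simple-root coefficients.

For even $d$, the last two coefficients are instead $(S_{r-1}-\nu_r)/2$ and $S_r/2$. Both are integers by the choice of $j$. The former is nonnegative if $\nu_r=0$. Otherwise, $S_{r-1}-\nu_r\ge(r-2)\nu_r-j\ge0$.

Thus $\nu'$ is a weight, and $\omega\ge j(d-j)\ge n(d-n)$. Its Weyl orbit has $2^j\binom rj\ge2^n\binom rn\ge((d-1)/n)^n$ elements. ∎

**Lemma 2.** *Let $t$ be a $\mathcal K$-invariant traceless tensor of order $n<d-2$. Write $\mathbb C^2$ for the span of $\mathbf e_1,\mathbf e_2$.*

*(a) There is $t_0\in(\mathbb C^2)^{\otimes n}$ such that $\langle v,t\rangle=\langle v,t_0\rangle$ for all traceless $v$. In particular, $t$ is determined by its restriction to $\mathbb C^2$.*

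*(b) Let $\mathbf Y$ be a uniformly random orthonormal 2-frame orthogonal to $\mathbf U$, and put $\mathbf M=\mathbf U(\mathbf U+\mathrm i\mathbf Y)^\top$. Then $t(x_1,\dots,x_n)=\mathbb E\,t(\mathbf Mx_1,\dots,\mathbf Mx_n)$.*

*Proof.* By the first fundamental theorem of invariant theory [14, Appendix F], $SO(d-2)$-invariant tensors of order below $d-2$ are spanned by products of identity tensors. So $t$ is a sum of products, with permuted indices, of tensors on $\mathbb C^2$ and copies of $\mathbf I_d-\mathbf U\mathbf U^\top$. Expand these products. Every term containing $\mathbf I_d$ is orthogonal to all traceless tensors, and the remaining terms form $t_0$. If the restriction of $t$ vanishes, then $\|t\|^2=\langle t,t_0\rangle=0$. This proves (a).

The right side in (b) is $\mathcal K$-invariant. It is traceless because $\mathbf M\mathbf M^\top=0$. It has the same restriction as $t$ because $\mathbf M\mathbf U=\mathbf U$. Apply (a) to the difference. ∎

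**Lemma 3 (Low degrees).** *If $\pi$ is irreducible of degree $n\le2k+1<r$, every matrix entry of $p\mapsto\Pi_{\mathcal K}\pi(g_p)\Pi_{\mathcal H}$ belongs to $\mathcal L_k$.*

*Proof.* Let $v$ be $\mathcal H$-invariant and $t$ be $\mathcal K$-invariant. By Lemma 2(a), $\langle\pi(g_p)v,t\rangle$ is a fixed linear combination of the values
$$
v(g_p^\top\mathbf e_{i_1},\dots,g_p^\top\mathbf e_{i_n}),\qquad i_1,\dots,i_n\in\{1,2\}.
$$
It is therefore a homogeneous polynomial of degree $n$ in a $3\times2$ matrix $\mathbf X$, evaluated at $\mathbf X_p$.

Changing the signs of the first two coordinates of block $j$ is an element of $\mathcal H$, and it negates only row $j$ of $\mathbf X$. Hence each monomial has even degree in each row. The polynomial vanishes if $n$ is odd. Otherwise each monomial is a product of $n/2\le k$ factors $X_{ja}X_{jb}$. By (7), each factor is a quadratic in $p$ times a polynomial of degree at most two in $1/p$, so it belongs to $\mathcal L_1$. ∎

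**Lemma 4 (High degrees).** *There is an absolute $c_1>0$ such that, if $2\le n\le c_1d$, $g$ is aligned and $\pi$ is irreducible of degree at least $n$, then*
$$
\|\Pi_{\mathcal K}\pi(g)\Pi_{\mathcal H}\|^2\le(49n/d)^{n/2}.
$$

*Proof.* The group $\mathcal H'=g(\mathbf I_3\otimes SO(m))g^{-1}$ is contained in $g\mathcal Hg^{-1}$. It therefore suffices to bound the norm of the positive operator $S=\Pi_{\mathcal K}\Pi_{\mathcal H'}\Pi_{\mathcal K}$.

Let $h$ be uniform in $\mathcal H'$. Alignment gives $\mathbf U^\top h\mathbf U=\zeta\mathbf I_2$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^m$. Thus
$$
h\mathbf U=\zeta\mathbf U+s\mathbf Y_h,\qquad s=\sqrt{1-\zeta^2},
$$
where $\mathbf Y_h$ is an orthonormal frame orthogonal to $\mathbf U$. Let $n'\ge n$ be the degree of $\pi$.

*Case $n'\le d/200$.* Assume $S\ne0$, and let $t$ be an eigenvector for the eigenvalue $\|S\|$. It is $\mathcal K$-invariant, so its restriction to $\mathbb C^2$ is nonzero. The projection $\Pi_{\mathcal K}$ does not change restrictions to $\mathbb C^2$. For $x_i\in\mathbb C^2$, Lemma 2(b) therefore gives
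$$
\|S\|\,t(x_1,\dots,x_n{}_{'})=\mathbb E\,t(\mathbf Mhx_1,\dots,\mathbf Mhx_{n'}).
$$
On $\mathbb C^2$, the map $\mathbf Mh$ equals $\zeta\mathbf I_2+\mathrm is\mathbf Y^\top\mathbf Y_h$. Taking tensor norms yields
$$
\|S\|\le\mathbb E\big(|\zeta|+\|\mathbf Y^\top\mathbf Y_h\|\big)^{n'} .
$$
A coordinate of a uniform unit vector in $\mathbb R^l$ has $L^{n'}$ norm at most $\sqrt{n'/l}$. Apply this to $\zeta$ and to the four entries of $\mathbf Y^\top\mathbf Y_h$. Minkowski's inequality gives
$$
\|S\|^{1/n'}\le\sqrt{3n'/d}+4\sqrt{n'/(d-2)}\le7\sqrt{n'/d}.
$$
The claim follows because $(49x/d)^{x/2}$ decreases on $[2,d/200]$.

*Case $n'>d/200$.* Lemma 1, applied with $\lfloor d/200\rfloor$, gives $\dim\pi\ge e^{d/100}$ for large $d$. Fix $h$ with $s>0$ and put $\Psi_h=\Pi_{\mathcal K}\pi(h)\Pi_{\mathcal K}$. Then
$$
\Psi_h^*\Psi_h=\mathbb E\,\pi(x),\qquad x=u_1h^{-1}u_2hu_3,
$$
with independent uniform $u_i\in\mathcal K$. The corner $\mathbf Z=\mathbf U^\top x\mathbf U$ equals $\zeta^2\mathbf I_2+s^2\boldsymbol\Gamma$. Here $\boldsymbol\Gamma=\mathbf Y_h^\top u_2\mathbf Y_h$ is distributed as a $2\times2$ corner of a Haar matrix in $SO(d-2)$.

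Write $\Delta(\mathbf Z)=\det(\mathbf I_2-\mathbf Z^\top\mathbf Z)$. The $2\times2$ corner of a Haar matrix in $SO(d)$ has density $\Delta^{(d-5)/2}/J_d$ on $\{\|\mathbf Z\|<1\}$, where $J_d$ is the normalizing integral [16, Ch. 7]. The corner determines the double coset $\mathcal Kx\mathcal K$, and the law of $x$ is invariant under $\mathcal K$ on both sides. Its density with respect to Haar measure is therefore the ratio of the corner densities:
$$
\psi=\frac{J_d}{J_{d-2}}\cdot\frac{s^{-8}\,\Delta(\boldsymbol\Gamma)^{(d-7)/2}}{\Delta(\mathbf Z)^{(d-5)/2}} .
$$
The Gram determinant of $[\mathbf U,h\mathbf U,u_2h\mathbf U]$ is $s^8\Delta(\boldsymbol\Gamma)$. By Fischer's inequality, it is at most the Gram determinant of the last four columns, which is $\Delta(\mathbf Z)$. Since $J_d\le J_{d-2}$, we obtain $\psi\le s^{-4d}/\Delta(\boldsymbol\Gamma)$. Hence
$$
\int_{\mathcal G}\psi^2=\mathbb E\,\psi(x)\le s^{-4d}\frac{J_{d-4}}{J_{d-2}}\le s^{-4d}\frac{J_5}{J_7},
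$$
where the last step uses log-convexity of $d\mapsto J_d$. Schur orthogonality now gives
$$
\|\Psi_h\|^4\le\frac{\int\psi^2}{\dim\pi}\le\frac{J_5}{J_7}\,s^{-4d}e^{-d/100}.
$$
If $\zeta^2\le10^{-3}$, this bounds $\|\Psi_h\|$ by an absolute constant times $e^{-d/600}$. The complementary event has probability at most $2e^{-m/2000}$, and always $\|\Psi_h\|\le1$. So $\|S\|\le\mathbb E\|\Psi_h\|$ is at most an absolute constant times $e^{-d/6000}$.

For small $c_1$, we have $(49n/d)^{n/2}\ge(49c_1)^{c_1d/2}\ge e^{-d/12000}$. Since $d\ge2/c_1$ is large, the claim follows. ∎

**Lemma 5 (High degrees survive restriction).** *Let $n\ge2$ and let $d\ge\max(4n^2,48n)$ be large. Let $\pi$ be irreducible of degree at least $n$, let $v$ be $\mathcal H$-invariant, and let $g\in\mathcal G$. Then at least half of $\|\pi(g)v\|^2$ lies in irreducible representations of $\mathcal K$ of degree at least $n$.*

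*Proof.* Take $\|v\|=1$. Write $X_{a,b}=\mathrm d\pi(ab^\top-ba^\top)$. The Casimir operator $-\sum_{i<j}X_{\mathbf e_i,\mathbf e_j}^2$ equals $\omega$ times the identity. The Casimir operator $\Omega_{\mathcal K}$ is the same sum over $3\le i<j$, so $\omega-\Omega_{\mathcal K}$ is positive semidefinite.

The quadratic form $\Lambda(a)=\sum_j\|X_{a,\mathbf e_j}v\|^2$ does not depend on the orthonormal basis used in the sum. It is nonnegative, $\mathcal H$-invariant, and has trace $2\omega$. It is therefore block diagonal and scalar on each of the three blocks, which gives $\Lambda(a)\le(2\omega/m)\|a\|^2$. Thus
$$
\langle(\omega-\Omega_{\mathcal K})\pi(g)v,\pi(g)v\rangle\le\Lambda(g^\top\mathbf e_1)+\Lambda(g^\top\mathbf e_2)\le12\omega/d .
$$
On a representation of $\mathcal K$ of degree below $n$, the assumption $d\ge4n^2$ and Lemma 1 give
$$
\Omega_{\mathcal K}\le(n-1)(d+n)\le(n-\tfrac12)(d-n)\le\big(1-\tfrac1{2n}\big)\omega .
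$$
These components therefore carry squared norm at most $24n/d\le1/2$. ∎

### 6.3 Proof of Proposition 2

**Lower bound.** Since $\rho_k>0$, duality for uniform approximation [17, Ch. 3] gives a finitely supported signed measure $\sigma$ on $[1/L,L]$ such that
$$
\sum_p|\sigma(p)|=1,\qquad\sum_p\sigma(p)f(p)=\rho_k,\qquad\sum_p\sigma(p)\ell(p)=0\quad(\ell\in\mathcal L_k).
$$
In any representation of $\mathcal G$, define
$$
T=\sum_p\sigma(p)\,\Pi_{\mathcal K}\pi(g_p)\Pi_{\mathcal H}.
$$
Decompose the representation into irreducibles. Lemma 3, and Lemma 4 with $n=2k+2$, give
$$
T=0\ \text{ in degrees at most }2k+1,\qquad\|T\|^2\le\delta:=\Big(\frac{100(k+1)}R\Big)^{k+1}.\tag{8}
$$

Let $\Phi$ achieve error $\varepsilon$ at cost $B$, normalized so that $\sup\|\Phi\|=1$. Apply (8) to right translations on square-integrable functions from $\mathcal G$ to the complexified feature space. The function $\phi(x)=\Phi(x\mathbf Dx^\top)$ is $\mathcal H$-invariant and has norm at most one. Moreover,
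$$
(T\phi)(x)=\sum_p\sigma(p)\,\mathbb E_{u\in\mathcal K}\,\Phi(xu\mathbf C_pu^\top x^\top).
$$
For each $x$, take the predictor $(b_x,\beta_x)$ of the model with mixing $x\mathbf A_0$. Since $\sigma$ annihilates constants, $\langle\beta_x,(T\phi)(x)\rangle\ge\rho_k-\varepsilon$. Hence $B\|(T\phi)(x)\|^2\ge(\rho_k-\varepsilon)^2$ for every $x$. Integrating over $x$ gives $B\delta\ge(\rho_k-\varepsilon)^2$.

**Upper bound.** Let $\Phi_1(\mathbf C)=\big(1,(R^{-1/2}\mathbf C^i)_{i=\pm1,\pm2}\big)$, so that $\|\Phi_1\|^2\le1+4L^{16}$. By (3), each of $1,p_j^{\pm1},p_j^{\pm2}$ is linear in $\Phi_1$ with weight norm at most $L^2\sqrt R$.

Each monomial of $\mathcal L_k$ is a product of $k$ such functions. It is thus linear in $\Phi_1^{\otimes k}$, the feature map of (4), with weight norm at most $(L^2\sqrt R)^k$. Apply this to the best approximation of $f$ and sum over sources, using $\sum_j|\alpha_j|\le1$. The resulting predictor has error at most $\rho_k$ and squared weight norm $O(R^k)$. ∎

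### 6.4 Proof of Proposition 3

**Part (a).** We may assume $\rho_k>0$. Define the population by drawing $p$ from $|\sigma|$, drawing $u$ independently and uniformly from $\mathcal K$, and setting $\mathbf C=u\mathbf C_pu^\top$.

An invariant kernel defines a representation on its complexified reproducing kernel Hilbert space through $\pi(x)\Phi(\mathbf C)=\Phi(x\mathbf Cx^\top)$. Put $n=2k+2$. Let $v$ be the projection of $\Phi(\mathbf D)$ on degrees at least $n$, and put $\tau=\|v\|^2$. Both $\Phi(\mathbf D)$ and $v$ are $\mathcal H$-invariant. By (8), every predictor satisfies
$$
\mathrm{MAE}\ \ge\ \rho_k-\langle\beta,T\Phi(\mathbf D)\rangle\ \ge\ \rho_k-\|\beta\|\sqrt{\delta\tau}.\tag{9}
$$
If $\tau=0$, we are done. Otherwise we bound the smallest eigenvalue of the Gram matrix.

Write the training covariances as $\mathbf C_i=u_i\mathbf C_{p_i}u_i^\top$, where $i$ now indexes subjects. Let $\Pi'$ project on the representations of $\mathcal K$ of degree at least $n$, and set
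$$
z_i=\pi(u_i)\,\Pi'\,\pi(g_{p_i})v .
$$
These vectors are the images of the $\Phi(\mathbf C_i)$ under one orthogonal projection, so $\mathbf K$ dominates their Gram matrix. Lemma 5, applied to each irreducible component of $v$, gives $\tau/2\le\|z_i\|^2\le\tau$.

By Lemma 1 for $\mathcal K$, every irreducible representation in the range of $\Pi'$ has dimension at least $((d-3)/n)^n\ge\delta^{-2}$. Let $z=\sum_lz^{(l)}$ and $z'=\sum_lz'^{(l)}$ be vectors in this range, decomposed along orthogonal irreducible subspaces. Schur orthogonality, the triangle inequality and Cauchy–Schwarz give
$$
\big(\mathbb E_u|\langle\pi(u)z,z'\rangle|^2\big)^{1/2}\le\delta\sum_l\|z^{(l)}\|\,\|z'^{(l)}\|\le\delta\|z\|\,\|z'\|.
$$
By independence of the $u_i$, it follows that
$$
\mathbb E\sum_{i\ne j}|\langle z_i,z_j\rangle|^2\le N^2\delta^2\tau^2=\eta^2\tau^2 .
$$
By Markov's inequality, with probability at least $1-16\eta^2$, the off-diagonal part of the Gram matrix of the $z_i$ has Frobenius norm at most $\tau/4$. On this event, $\lambda_{\min}(\mathbf K)\ge\tau/4$. Condition (2) then gives $\|\beta\|^2\tau\le4N\|f\|_\infty^2$. Substitution in (9) proves (a).

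**Part (b).** We use a standard leave-one-out argument [18]. Suppose $\|\Phi\|^2\le M$, and minimize $\sum_i(y_i-\langle\beta,\Phi(\mathbf C_i)\rangle)^2+\lambda\|\beta\|^2$ on $N+1$ subjects. Each leverage is at most $M/(M+\lambda)$. Each leave-one-out residual is therefore at most $1+M/\lambda$ times the fitted residual in absolute value.

The sum of squared fitted residuals is at most the objective at any fixed $\beta_*$. By exchangeability, ridge regression on $N$ subjects has mean squared error (MSE) satisfying
$$
\mathbb E[\mathrm{MSE}]\le\Big(1+\frac M\lambda\Big)^2\Big(\mathrm{MSE}(\beta_*)+\frac{\lambda\|\beta_*\|^2}{N+1}\Big).\tag{10}
$$
Take the predictor from Appendix 6.3, with $M=O(1)$ and $\lambda=\sqrt{N/R^k}$. ∎

### 6.5 Proof of Proposition 1

**Part (a).** Let $\bar p$ be the power of source $j$ in $\overline{\mathbf C}$. Then $\mathbf C\mathbf w=(p/\bar p)\overline{\mathbf C}\mathbf w$. The unit vector $\mathbf z$ proportional to $\overline{\mathbf C}^{1/2}\mathbf w$ is thus an eigenvector of the whitened covariance, and
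$$
\mathbf z^\top f\big(\overline{\mathbf C}^{-1/2}\mathbf C\,\overline{\mathbf C}^{-1/2}\big)\mathbf z=f(p/\bar p).
$$
For both links, $f(p)$ is an affine function of $f(p/\bar p)$ with bounded coefficients. Hence $y$ is linear in the features, with weight norm $O(1)$. The nonzero whitened eigenvalues lie in $[L^{-8},L^8]$, so the squared feature norm on the model is at most some $M=O(R)$. We set the features to zero on matrices whose image differs from that of $\overline{\mathbf C}$, so this bound holds on all of $\mathcal X$. Finally, apply (10) with $\lambda=M$.

**Part (b).** Take $\overline{\mathbf C}=\mathbf I_d$. It belongs to every model with mixing $x\in\mathcal G$ and $Q=1$, so the rule uses one feature map for all these models.

Repeat the lower bound of Appendix 6.3 with $\mathbf A_0=\mathbf I_d$ and
$$
\mathbf D=\operatorname{diag}(1/L,1,L)\otimes\mathbf I_m,\qquad
\mathbf X_{1/L}=[\mathbf e_1,\mathbf e_2],\qquad\mathbf X_L=[\mathbf e_3,\mathbf e_2],\qquad
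\sigma(L^{\pm1})=\pm\tfrac12 .
$$
Here $\mathbf C_p\mathbf e_1=p\mathbf e_1$, and $\sum_p\sigma(p)f(p)=\rho_0$ because $f$ is increasing. The operator $T$ vanishes in degree zero because $\sigma$ has total mass zero. It vanishes in degree one because $\mathcal H$ fixes no nonzero vector of $\mathbb C^d$. Lemma 4 with $n=2$ gives $\|T\|^2\le100/R$, and the bound follows. ∎

### 6.6 Proof of Proposition 4

**Approximation rate.** Put $s=p+1/p\in[2,2+W]$, where $W=L+1/L-2$. Splitting into even and odd parts under $p\mapsto1/p$, write
$$
f(p)=f_{\rm e}(s)+(p-1/p)f_{\rm o}(s).
$$
The elements of $\mathcal L_k$ are exactly the functions $\ell_{\rm e}(s)+(p-1/p)\ell_{\rm o}(s)$, with polynomials of degrees at most $2k$ and $2k-1$ respectively. For both links,
$$
f_{\rm o}(s)=\int_2^\infty\frac{\chi(t)}{s+t}\,dt .
$$
For the logarithm, $\chi(t)=(t^2-4)^{-1/2}$ and $f_{\rm e}=0$. For the square root, $\chi(t)=(2\pi)^{-1}(t-2)^{-1/2}$ and $f_{\rm e}=\sqrt{s+2}/2$.

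Set $s=2+W(1+x)/2$ with $x\in[-1,1]$. Then $s+t=W(x+z_t)/2$, where $z_t=1+2(2+t)/W$. The function $\xi_t=z_t-\sqrt{z_t^2-1}$ is continuous and decreasing, and $\xi_2=\sqrt q$.

Both $f_{\rm e}$ and $f_{\rm o}$ are analytic in $x$ outside $(-\infty,-z_2]$. Bernstein's theorem [17, Ch. 7] gives polynomial approximations of degree $n$ with error at most $(\xi_2+o(1))^n$. Hence $\limsup\rho_k^{1/k}\le q$.

For the reverse inequality, take the odd part of the error of the best approximation. Since $|p-1/p|\ge\sqrt{W(1-x^2)}$, we have
$$
|f_{\rm o}-\ell_{\rm o}|\sqrt{1-x^2}\le\rho_k/\sqrt W .
$$
The Chebyshev polynomial of the second kind $U_{2k}$ is bounded by $2k+1$ on $[-1,1]$. It is orthogonal to $\ell_{\rm o}$ for the weight $\sqrt{1-x^2}$, and it satisfies
$$
\int_{-1}^1\frac{U_{2k}(x)\sqrt{1-x^2}}{x+z_t}\,dx=\pi\,\xi_t^{2k+1}.
$$
Integrating the error against it gives
$$
\frac{2(2k+1)}{\sqrt W}\,\rho_k\ \ge\ \frac{2\pi}W\int_2^\infty\xi_t^{2k+1}\chi(t)\,dt .
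$$
Since $\chi>0$, restricting the integral to an arbitrarily short interval next to $t=2$ gives $\liminf\rho_k^{1/k}\ge q$.

**Lower bound on $B(0)$.** For large $k$, we have $\rho_k\ge(q/2)^{k+1}$. Apply Proposition 2 with $k+1=\lfloor cR\rfloor$ and $c=\min(c_0,q^2/(400e))$. For large $R$, this gives $B(0)\ge e^{\lfloor cR\rfloor}$.

**Upper bound on $B(0)$.** Let $\mathbf S$ be the projector on the image of $\mathbf C$ minus $L^{-4}\mathbf C$. It has rank at most $R$ and eigenvalues in $[0,\vartheta]$, where $\vartheta=1-L^{-8}$. For $j\ge0$, take as features the restrictions of $\vartheta^{-j/2}\mathbf S^{\otimes j}$ to symmetric tensors. Their total squared norm is at most
$$
\sum_{j\ge0}\binom{R+j-1}{j}\vartheta^j=L^{8R}.
$$
With $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$ and $z=\hat{\mathbf w}^\top\mathbf S\hat{\mathbf w}$, equation (3) gives $p=L^4\|\mathbf w\|^2(1-z)$. For both links, $f(p)=\sum_jb_jz^j$ with uniformly bounded coefficients $b_j$. The weights $b_j\vartheta^{j/2}(\hat{\mathbf w}\hat{\mathbf w}^\top)^{\otimes j}$ represent this series exactly and have total norm $O(1)$. Summing over sources gives $B(0)=O(L^{8R})$. ∎
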